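\documentclass[1p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newproof{pf}{Proof}

\newcommand{\uxi}{\underline{\xi}}
\newcommand{\lr}{\underline{r}}
\newcommand{\ur}{\overline{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}

\begin{frontmatter}

\title{The Value of Randomization in Robust Single Machine Makespan Scheduling with Release Date Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study makespan scheduling of $n$ jobs on one machine when the release dates lie in intervals and at most $\Gamma$ jobs are late. The best robust job sequence is known to be independent of~$\Gamma$. We show that $\Gamma$ instead determines how much can be gained by drawing the sequence at random. Randomization divides the minmax regret by at most $1+(n-1)/\Gamma$ for $\Gamma<n$, and this factor is tight up to an additive term smaller than one. For plain interval uncertainty the largest factor is exactly~$2$. We also give the tight bound for the absolute criterion. Finally, minimizing the worst-case expected regret is strongly NP-hard already for $\Gamma=1$, and it has a constant factor approximation algorithm for all~$\Gamma$.
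\end{abstract}

\end{frontmatter}

\section{Introduction}

Sequencing jobs with release dates on one machine so as to minimize the makespan is among the simplest problems of scheduling theory; see~\cite{Pinedo} for background. Often the sequence must be fixed before the release dates are known. Robust optimization~\cite{KY} then rates a sequence by its largest makespan (absolute criterion) or by its largest excess over the optimum in hindsight (regret criterion). To make this less pessimistic, one commonly lets at most $\Gamma$ parameters deviate from their nominal values~\cite{BS}.

Bachtler, Krumke and Le~\cite{BKL} solved both versions in time $O(n\log n)$. Their solutions do not depend on~$\Gamma$, because an adversary who knows the sequence does the greatest possible damage by delaying one job. But the adversary has to know which job to delay. This suggests drawing the sequence at random, and it raises two questions: how much can this gain, and how does the gain depend on the budget?

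In this paper, we answer these questions. Let $R^*$ be the minmax regret, and let $V_\Gamma$ be the least worst-case expected regret of a random sequence. Our main result is that the supremum $\rho(n,\Gamma)$ of $R^*/V_\Gamma$ over all instances with $n$ jobs and $R^*>0$ satisfies
\begin{align}\label{eq:main}
 \max\Bigl\{2,\frac n\Gamma\Bigr\}\ \le\ \rho(n,\Gamma)\ \le\ 1+\frac{n-1}{\min\{\Gamma,n-1\}} .
\end{align}
The bounds coincide for $\Gamma=1$ and for $\Gamma\ge n-1$. In between they differ by less than one, and we leave the exact value open. We also show that a best random sequence is strongly NP-hard to compute, and we approximate it within a factor of~$19$. By~\eqref{eq:main}, the optimal deterministic sequence can be off by a factor of~$n$.

Randomized decisions under uncertainty are studied, for example, in~\cite{BNO,DKW,KS}. The closest work is that of Mastin, Jaillet and Chin~\cite{MJC} on minmax regret with \emph{linear} costs. They show that randomization gains a factor of at most $k$ for $k$ scenarios and at most $2$ for intervals, and that the randomized problem is polynomially solvable whenever the nominal problem is. Their argument for $k$ scenarios, applied to the $n$ worst-case scenarios of~\cite{BKL}, gives $\rho(n,\Gamma)\le n$. We know of no better earlier bound. Their other two results rely on linearity, which the makespan lacks. We find that the factor $2$ survives, whereas polynomial solvability fails even for these $n$ scenarios, unless $\mathrm{P}=\mathrm{NP}$. For deterministic robust schedules in related models, see \cite{Kasperski} (maximum lateness), \cite{LJ} (unrelated machines) and~\cite{GHS} (flow shops).

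Section~\ref{sec:notation} sets up the model, and Section~\ref{sec:absolute} treats the absolute criterion. Section~\ref{sec:regret} proves~\eqref{eq:main}. The hardness result and the algorithm are given in Section~\ref{sec:computing}.

\section{Notation and the General Framework}
\label{sec:notation}

Let $\J=\{1,\dots,n\}$ with $n\ge2$. Job $j$ has a processing time $p_j>0$ and an interval $[\lr_j,\ur_j]$ with $\lr_j\ge0$. We write $p(Y)=\sum_{j\in Y}p_j$, $P=p(\J)$ and $z^+=\max\{z,0\}$. A \emph{scenario} $\xi$ fixes release dates $r_j^\xi\in[\lr_j,\ur_j]$, and it \emph{delays} job $j$ if $r_j^\xi>\lr_j$. For $\Gamma\in\{1,\dots,n\}$, the set $U_\Gamma$ consists of the scenarios that delay at most $\Gamma$ jobs. Thus $U_n$ is plain interval uncertainty. In the scenarios $\uxi$ and $\overline{\xi}$ all release dates are at their lower and upper bounds, respectively. The scenario $\xi_j$ arises from $\uxi$ by raising the release date of job $j$ to $\ur_j$.

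A \emph{schedule} is a permutation $\pi$ of the jobs. The jobs are processed in this order, each as early as possible. Let $t_j(\pi)$ be the total processing time of $j$ and all jobs after it. The makespan of $\pi$ and the optimal makespan are
\begin{align}\label{eq:basic}
 C_{\max}(\pi,\xi)=\max_{j\in\J}\bigl(r_j^\xi+t_j(\pi)\bigr),\qquad
 M(\xi)=\max_{\emptyset\ne Y\subseteq\J}\Bigl(\min_{j\in Y}r_j^\xi+p(Y)\Bigr).
\end{align}
Indeed, every $Y$ gives a lower bound on the makespan, and sorting by release dates attains this bound for a set $Y=\{j:r_j^\xi\ge y\}$, where $y$ is a release date. The \emph{regret} of $\pi$ under $\xi$ is $R(\pi,\xi)=C_{\max}(\pi,\xi)-M(\xi)\ge0$. We put
\begin{align*}
 L_j(\pi)=\ur_j+t_j(\pi)-M(\xi_j).
\end{align*}

\begin{lemma}[Bachtler, Krumke and Le~\cite{BKL}]\label{lem:bkl}
For every $\Gamma$ and every schedule $\pi$,
\begin{align*}
 \max_{\xi\in U_\Gamma}C_{\max}(\pi,\xi)=C_{\max}(\pi,\overline{\xi}),\qquad
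 R(\pi):=\max_{\xi\in U_\Gamma}R(\pi,\xi)=\max_{j\in\J}L_j(\pi).
\end{align*}
The schedule $\pi^*$ that sorts the jobs by non-decreasing $\ur_j-M(\xi_j)$ minimizes $R(\pi)$.
\end{lemma}

The deterministic optima are therefore $Z^*=M(\overline{\xi})$ and $R^*=R(\pi^*)$, whatever the budget. A \emph{randomized schedule} is a probability distribution $D$ on schedules. The adversary knows $D$, but not the schedule drawn from it. We define
\begin{gather*}
 Z_\Gamma=\min_D\max_{\xi\in U_\Gamma}\E_{\pi\sim D}\,C_{\max}(\pi,\xi),\\
 V_\Gamma(D)=\max_{\xi\in U_\Gamma}\E_{\pi\sim D}\,R(\pi,\xi),\qquad V_\Gamma=\min_D V_\Gamma(D).
\end{gather*}
To bound $Z_\Gamma$ or $V_\Gamma$ from below, it suffices to give one random scenario in $U_\Gamma$ under which every fixed schedule has large expected cost.

In~\cite{BKL} a bound on the total delay is considered as well. If that bound is at least $\Gamma$ times the largest interval length, then the uncertainty set lies between $U_\Gamma$ and $U_n$, and our lower bounds on $Z_\Gamma$ and $V_\Gamma$ apply to it too.

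\section{Randomized Absolute Criterion}
\label{sec:absolute}

For the absolute criterion, independent sampling is a good enough strategy for the adversary. Let
\begin{align*}
 \delta_\Gamma=\max_{0\le\beta\le1}\frac{1-(1-\beta)^{\Gamma+1}}{(\Gamma+1)(1+\beta)}<\frac1{\Gamma+1}.
\end{align*}
For example, $\delta_1=2-\sqrt3$.

\begin{theorem}
We have $Z_\Gamma\ge(1-\delta_\Gamma)Z^*$. For every $\Gamma$, the constant is best possible.
\end{theorem}

\begin{pf}
Let $Y$ attain the maximum for $M(\overline{\xi})$ in~\eqref{eq:basic}. Scale time so that $p(Y)=1$ and let $\beta=\min_{j\in Y}\ur_j$. Then $Z^*=1+\beta$. Draw $\Gamma$ jobs from $Y$ independently, with probabilities $p_j$, and delay them fully.

For a fixed $\pi$, lay out the jobs of $Y$ on $[0,1]$ in the order of $\pi$. The sample may be generated by $\Gamma$ uniform points of $[0,1]$. If $z$ is the smallest point, then the job containing $z$ has $t_j(\pi)\ge1-z$. So the makespan is at least $\max\{1,\beta+1-z\}=Z^*-\min\{\beta,z\}$, and
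\begin{align*}
 \E\min\{\beta,z\}=\int_0^{\min\{\beta,1\}}(1-y)^\Gamma\,dy\le\delta_\Gamma(1+\beta).
\end{align*}

For tightness, take $n$ jobs with $p_j=1/n$ and intervals $[0,\beta]$, where $\beta$ attains $\delta_\Gamma$, and order them uniformly at random. A worst scenario delays $\Gamma$ jobs fully. Its makespan is $1+\beta-\min\{\beta,z_n\}$, where $z_n$ is the processing time ahead of the first delayed job. As $n\to\infty$, $z_n$ converges to $z$ in distribution. \qed
\end{pf}

\section{Randomized Regret Criterion}
\label{sec:regret}

The regret criterion is harder for the adversary, since each further delay may also raise the optimum $M(\xi)$. We will delay jobs only as far as a prescribed value of $M$ permits, and then mix the resulting scenarios.

We may assume $R^*>0$, and we scale time so that $R^*=1$. Let $S$ consist of a job maximizing $L_j(\pi^*)$ and all jobs after it in $\pi^*$. By the order of $\pi^*$, and since $M(\xi_j)\ge\ur_j+p_j$,
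\begin{align}\label{eq:S}
 \ur_j+p(S)-M(\xi_j)\ge1\quad\text{and}\quad p(S\setminus\{j\})\ge1\qquad\text{for all }j\in S.
\end{align}
Renumber the jobs so that $S=\{1,\dots,k\}$ and $\lr_1\le\dots\le\lr_k$. Let $s_i=p_1+\dots+p_{i-1}$, and let $m$ be the largest index with $s_m<1$. By~\eqref{eq:S} we have $1\le m<k$. For a schedule $\pi$ and $i\in S$, let $u_i=u_i(\pi)$ be the total processing time of the jobs of $S$ that precede $i$ in $\pi$. We abbreviate $M_0=M(\uxi)$.

Suppose that $M(\xi)\le T$. To \emph{push} job $i$ \emph{at level} $T$ means to raise its release date to the largest value, at most $\ur_i$, for which the optimal makespan stays at most $T$. A set $Y$ is \emph{tight} if $\min_{j\in Y}r_j^\xi+p(Y)=T$.

\begin{lemma}\label{lem:push}
The following holds for every schedule $\pi$.
\begin{enumerate}[(a)]
\item If $Y$ is tight under $\xi$, then $C_{\max}(\pi,\xi)-T$ is at least the total processing time of the jobs outside $Y$ that follow the first job of $Y$ in $\pi$.
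\item Let $\xi$ result from pushing $i\in S$ at level $T$. If $r_i^\xi=\ur_i$, then
\begin{align*}
 C_{\max}(\pi,\xi)-T\ge1+M(\xi_i)-T-u_i .
\end{align*}
Otherwise $Y=\{i\}\cup\{j:r_j^\xi>r_i^\xi\}$ is tight and
\begin{align*}
 C_{\max}(\pi,\xi)-T\ge p(S\setminus Y)-u_i .
\end{align*}
\end{enumerate}
After any further pushes at level $T$, these are lower bounds on the regret of $\pi$.
\end{lemma}

\begin{pf}
For (a), consider the first job of $Y$ in the formula~\eqref{eq:basic} for $C_{\max}$. The first case of (b) follows from $t_i(\pi)\ge p(S)-u_i$ and~\eqref{eq:S}.

For the second case, recall that $M(\xi)$ is the maximum of $y+p(\{j:r_j^\xi\ge y\})$ over all release dates $y$. If $r_i^\xi$ grows by a small $\varepsilon>0$, the only new term is $r_i^\xi+\varepsilon+p(Y)$. It must exceed $T$ for all small $\varepsilon$, so $Y$ is tight. The jobs of $S\setminus Y$ that follow $i$ have total processing time at least $p(S\setminus Y)-u_i$, and (a) applies.

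Further pushes do not decrease $C_{\max}$, and they keep $M$ at most $T$. \qed
\end{pf}

The next lemma provides the scenarios of the adversary.

\begin{lemma}\label{lem:scen}
For every $X\subseteq\J$ there are scenarios $\zeta_0^X,\dots,\zeta_m^X$, where $\zeta_0^X$ delays only jobs of $X$ and $\zeta_j^X$ delays only jobs of $X\cup\{j\}$, such that every schedule $\pi$ satisfies the following.
\begin{enumerate}[(a)]
\item $R(\pi,\zeta_j^X)\ge1-u_j$ for $1\le j\le m$.
\item If $i\in X$ and $m\le i\le k$, then $R(\pi,\zeta_0^X)\ge\min\{s_i,1\}-u_i$, and $R(\pi,\zeta_j^X)\ge\min\{s_i,1\}-u_i-p_j$ for $1\le j<m$.
\item Let $i$ be the first of the jobs $m,\dots,k$ in $\pi$, and let $h<m$ be a job that follows $i$. If $i\in X$ and $i>m$, then $R(\pi,\zeta_m^X)\ge p_h$ or $u_h<1-p_h$.
\end{enumerate}
\end{lemma}

\begin{pf}
To obtain $\zeta_0^X$, start from $\uxi$ and push the jobs of $X\cap\{m,\dots,k\}$ at level $T=M_0$, in decreasing order of index. When $i$ is pushed, the jobs $1,\dots,i-1$ are still at their lower bounds, so they lie outside the set $Y$ of Lemma~\ref{lem:push}(b). As $M(\xi_i)\ge M_0$, the regret is at least $1-u_i$ or at least $s_i-u_i$. This proves the first part of (b).

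For $1\le j<m$, start from $\uxi$ and use the level $T=\min\{M(\xi_j),M_0+p_j\}$. First push $j$. If it reaches $\ur_j$, then (a) follows from $T\le M(\xi_j)$. Otherwise it stops at some $r<\ur_j$. Then $T=M_0+p_j$, and the tight set $Y$ equals $\{j\}$, because a nonempty set $Y\setminus\{j\}$ would give $M_0>r+p(Y)-p_j=M_0$. So (a) follows from $p(S\setminus\{j\})\ge1$. Now push the jobs of $X\cap\{m,\dots,k\}$ in decreasing order. For job $i$, the two cases of Lemma~\ref{lem:push}(b) give the bounds $1-p_j-u_i$ and $s_i-p_j-u_i$. This completes (b).

It remains to construct $\zeta_m^X$. Let $\ell$ be the smallest index with $s_{\ell+1}-p_m\ge1$. By~\eqref{eq:S} and $s_m<1$ we have $m<\ell\le k$. Let $\eta$ arise from $\uxi$ by raising the release date of $m$ to $\min\{\lr_\ell,\ur_m\}$, and let $T=M(\eta)\le M(\xi_m)$. Starting from $\eta$, push $m$ at level $T$, and then the jobs of $X\cap\{m+1,\dots,k\}$ in decreasing order. If $m$ reaches $\ur_m$, then (a) follows as before. Otherwise its release date is at least $\lr_\ell$. Its tight set then avoids $\{1,\dots,\ell\}\setminus\{m\}$, which has processing time at least $1$, and (a) holds again.

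For (c), suppose first that $T=M_0$. Lemma~\ref{lem:push}(b), applied to the push of $i$, gives regret at least $s_m-u_i$. This is at least $p_h$, since all jobs of $S$ before $i$ belong to $\{1,\dots,m-1\}\setminus\{h\}$.

Now suppose that $T>M_0$. Let $Y=\{j:r_j^\eta\ge y\}$ be tight under $\eta$, with $y$ its smallest release date. Then $\lr_m<y\le r_m^\eta$, because otherwise all jobs of $Y$ have lower bounds at least $y$, which gives $M_0\ge T$. Hence $Y$ contains $m$ and $\ell,\dots,k$, but none of $1,\dots,m-1$. In particular, $p(S\setminus Y)\le s_\ell-p_m<1$. If $h$ follows some job of $Y$, then the regret is at least $p_h$ by Lemma~\ref{lem:push}(a). If not, then $u_h\le p(S\setminus Y)-p_h<1-p_h$. \qed
\end{pf}

\begin{theorem}\label{thm:main}
For $1\le\Gamma\le n-1$ we have $R^*\le\bigl(1+\frac{n-1}{\Gamma}\bigr)V_\Gamma$.
\end{theorem}

\begin{pf}
Let $x=1-s_m>0$, let $\alpha_j=p_j(1-p_j)$ for $j<m$, and let $\alpha=\sum_{j<m}\alpha_j$. Then $\alpha+x=1-\sum_{j<m}p_j^2$. Choose uniformly at random a set $X\subseteq\{3,\dots,n\}$ of size $\Gamma-1$, a set $X'\subseteq\{2,\dots,n\}$ of size $\Gamma$, and a set $X''\subseteq\{3,\dots,n\}$ of size $\Gamma$. We give the following weights to scenarios, all of which lie in $U_\Gamma$:
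\begin{align*}
\renewcommand{\arraystretch}{2}
\begin{array}{c|cccc}
 \text{scenario}&\zeta_j^X\ (1\le j<m)&\zeta_m^X&\zeta_0^{X'}&\zeta_0^{X''}\\ \hline
 \text{weight}&\alpha_j&\dfrac x2&\dfrac{x(n-1)}{2\Gamma}&\dfrac{\alpha(n-1-\Gamma)}{2\Gamma}
\end{array}
\end{align*}
For $\Gamma=n-1$ the last weight is zero and $X''$ is not needed. The weights sum to $\frac{\alpha+x}{2}\bigl(1+\frac{n-1}{\Gamma}\bigr)$. It therefore suffices to show that, for every $\pi$, the weighted sum of the expected regrets is at least $(\alpha+x)/2$.

Fix $\pi$ and let $i$ be the first of the jobs $m,\dots,k$ in $\pi$. Split $\{1,\dots,m-1\}$ into the set $F$ of jobs before $i$ and the set $H$ of jobs after $i$. With $w=p(H)$ we have $1-u_i=w+x$ and
\begin{align*}
 g:=\min\{s_i,1\}-u_i=\begin{cases}w&\text{if }i=m,\\ w+x&\text{if }i>m.\end{cases}
\end{align*}
The sum of $(1-u_j)^2-(1-u_j-p_j)^2$ over $j\in F$ telescopes to $1-(w+x)^2$. This yields $(\alpha+x)/2=Q_1+Q_2+Q_3$, where
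\begin{align*}
 Q_1=\sum_{j\in F}p_j(1-u_j-p_j),\qquad Q_2=\frac{(w+x)^2-wg}{2},\qquad Q_3=\frac12\sum_{j\in H}p_j(g-p_j).
\end{align*}
We cover the three terms by disjoint groups of scenarios. Regrets are nonnegative, so all other contributions may be dropped.

\emph{The term $Q_1$.} By Lemma~\ref{lem:scen}(a), the scenario $\zeta_j^X$ with $j\in F$ contributes at least $p_j(1-p_j)(1-u_j)\ge p_j(1-u_j-p_j)$.

\emph{The term $Q_2$.} Either $i=1$ and $g=0$, or $i\in X'$ with probability $\Gamma/(n-1)$. So $\zeta_0^{X'}$ contributes at least $xg/2$ by Lemma~\ref{lem:scen}(b). For $i>m$ this equals $Q_2$. For $i=m$ we have $Q_2=xg/2+x(w+x)/2$, and $\zeta_m^X$ supplies the second summand by Lemma~\ref{lem:scen}(a).

\emph{The term $Q_3$.} If $i\le2$, then either $H=\emptyset$, or $i=m=2$, $H=\{1\}$ and $g=p_1$. In both cases $Q_3=0$. So let $i\ge3$, and let $\gamma=(\Gamma-1)/(n-2)$ be the probability that $i\in X$. By Lemma~\ref{lem:scen}(b), $\zeta_0^{X''}$ contributes at least $(1-\gamma)\alpha g/2$. This is at least $(1-\gamma)Q_3$, because $g\le1$ implies $\alpha_jg\ge p_j(g-p_j)$. The missing amount $\gamma Q_3$ is obtained once we show that, whenever $i\in X$,
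\begin{align}\label{eq:Q3}
 \sum_{j\in H}\alpha_jR(\pi,\zeta_j^X)+[i>m]\,\frac x2R(\pi,\zeta_m^X)\ge Q_3 .
\end{align}
Here $[i>m]$ is $1$ if $i>m$ and $0$ otherwise.

For $j\in H$, Lemma~\ref{lem:scen}(b) gives $R(\pi,\zeta_j^X)\ge g-p_j\ge0$. If $p_j\le1/2$, it follows that $\alpha_jR(\pi,\zeta_j^X)\ge p_j(g-p_j)/2$. The same inequality holds if $p_j>1/2$ and $u_j<1-p_j$, since then $R(\pi,\zeta_j^X)>1/2$ by Lemma~\ref{lem:scen}(a). This proves~\eqref{eq:Q3} unless some $h\in H$ has $p_h>1/2$ and $u_h\ge1-p_h$. In that case all other jobs of $H$ are shorter than $1/2$, and we use
\begin{align*}
 \sum_{j\in H}\alpha_j(w-p_j)=\sum_{\substack{j,j'\in H\\ j<j'}}p_jp_{j'}(2-p_j-p_{j'})\ge\frac12\sum_{j\in H}p_j(w-p_j).
\end{align*}
For $i=m$ we have $g=w$, and~\eqref{eq:Q3} follows. For $i>m$ we have $g=w+x$, and it remains to check that
\begin{align*}
 x\sum_{j\in H}\alpha_j+\frac x2R(\pi,\zeta_m^X)\ge\frac{xw}{2}.
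\end{align*}
This holds because $\alpha_j\ge p_j/2$ for $j\in H\setminus\{h\}$, and $R(\pi,\zeta_m^X)\ge p_h$ by Lemma~\ref{lem:scen}(c). \qed
\end{pf}

\begin{corollary}\label{cor:rho}
The bounds~\eqref{eq:main} hold. In particular, $R^*\le2V_n$, and the factor $2$ is attained for every $n\ge2$.
\end{corollary}

\begin{pf}
The upper bound follows from Theorem~\ref{thm:main} and $V_n\ge V_{n-1}$. For the lower bounds we use unit processing times.

First give every job the interval $[0,1]$. Then $M(\xi_j)=n$ for all $j$, so $R^*=1$. The regret of a schedule is at most the release date of its first job. Hence the uniform distribution shows that $V_\Gamma\le\Gamma/n$.

Next, fix the release dates of $n-2$ jobs at $0$ and give two jobs the interval $[n-2,n-1]$. In any schedule the earlier of these two has $L_j(\pi)\ge1$, so $R^*\ge1$. Now schedule the two jobs last, in random order. If their release dates are $r$ and $r'$, the expected regret is $|r-r'|/2\le1/2$. \qed
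\end{pf}

The first example also shows that the scenarios $\xi_1,\dots,\xi_n$, which suffice against deterministic schedules, cannot prove any bound better than $\rho(n,\Gamma)\le n$.

\section{Computing Randomized Regret Schedules}
\label{sec:computing}

While $R^*$ is obtained by sorting, $V_\Gamma$ is hard to compute even if only one job can be late.

\begin{theorem}
Deciding whether $V_1$ is at most a given rational number is strongly NP-hard.
\end{theorem}

\begin{pf}
We reduce from \textsc{3-Partition}~\cite{GJ}. We are given $3q$ integers strictly between $B/4$ and $B/2$ with sum $qB$, where $q\ge2$. The question is whether they can be split into triples of sum $B$.

Each integer becomes an \emph{item}, that is, a job of this length. We add \emph{separators} $1,\dots,q-1$ with $p_1=B/4$ and $p_i=B/(4q)$ for $2\le i\le q-1$. Their total length is less than $B/2$. Cover $[0,P]$ from left to right by $q$ \emph{slots} of length $B$, with a gap $G_i=[d_i-p_i,d_i]$ between slots $i$ and $i+1$. Separator $i$ gets the fixed release date $P-d_i$, and item $j$ gets the interval $[0,P-B-p_j/2]$. Multiplying by $4q$ would make all data integral.

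For an item $j$, schedule the other items first, then the separators in decreasing order, and then $j$. This shows that $M(\xi_j)=P$. Hence $M=P$ throughout $U_1$, and $V_1(D)$ is the maximum of $\E\,R(\pi,\xi_j)$ over the items $j$.

Given $\pi$, represent each job $j$ by the interval $I_j=[t_j(\pi)-p_j,t_j(\pi)]$, with midpoint $\mu_j$. These intervals tile $[0,P]$. Let $\sigma$ be the maximum of $(t_i(\pi)-d_i)^+$ over all separators $i$, and let $f_\sigma(z)=\max\{\sigma,z-B\}$. By~\eqref{eq:basic},
\begin{align*}
 R(\pi,\xi_j)=f_\sigma(\mu_j)\qquad\text{for every item }j.
\end{align*}
Let $\Phi$ be the integral of $f_0$ over the slots. We claim that $V_1\le\Phi/(qB)$ if and only if the triples exist.

If they exist, put $I_i=G_i$ for all separators, assign the triples to the slots uniformly at random, and reverse each triple with probability $1/2$. Then $\sigma=0$, and $f_0$ is linear on each slot. So every item has $\E f_0(\mu_j)=\Phi/(qB)$.

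For the converse, we bound $\Psi(\pi)=\sum_{j\text{ item}}p_jf_\sigma(\mu_j)$ from below. We have
\begin{align}\label{eq:int}
 \int_0^Pf_\sigma\ge\int_0^Pf_0+\sigma B,\qquad
 \int_{I_i}f_\sigma\le\int_{G_i}f_0+\sigma p_i\quad\text{for each separator }i.
\end{align}
The second inequality holds since $I_i$ lies at most $\sigma$ to the right of $G_i$, $f_\sigma$ is non-decreasing, and $f_\sigma(z+\sigma)=f_0(z)+\sigma$ for $z\ge B$.

An item satisfies $p_jf_\sigma(\mu_j)=\int_{I_j}f_\sigma$, unless the breakpoint $B+\sigma$ is interior to $I_j$. In this exceptional case the integral is larger by at most $p_j^2/8<B^2/32$. But then $I_1$, which starts at or before $B+\sigma$, lies entirely to the left of the breakpoint. So~\eqref{eq:int} has slack $p_1^2/2=B^2/32$ for separator~$1$.

Altogether $\Psi(\pi)\ge\Phi+\sigma B/2$, and the inequality is strict in the exceptional case. Thus $\Psi(\pi)=\Phi$ requires $\sigma=0$ and equality in~\eqref{eq:int} for all separators. Since $f_0$ is strictly increasing on $[B,P]$, this forces $I_i=G_i$ for all separators, so the items fill the slots exactly and the triples exist. If they do not exist, then $\Psi(\pi)>\Phi$ for every $\pi$. Averaging over the items with weights $p_j/(qB)$ gives $V_1>\Phi/(qB)$. \qed
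\end{pf}

We now turn to approximation, for arbitrary $\Gamma$ and integer data. Corollary~\ref{cor:rho} allows us to replace the scenarios by a simpler objective, at the cost of a constant factor. For $A\subseteq\J$ let
\begin{align*}
 R_A(\pi)=\max\Bigl\{R(\pi,\uxi),\ \max_{j\in A}L_j(\pi)\Bigr\}.
\end{align*}

\begin{lemma}\label{lem:three}
Every randomized schedule $D$ satisfies
\begin{align*}
 V_\Gamma(D)\le\max_{|A|\le\Gamma}\E_{\pi\sim D}\,R_A(\pi)\le3V_\Gamma(D).
\end{align*}
\end{lemma}

\begin{pf}
Shrink the intervals of the jobs outside $A$ to their lower bounds. By Lemma~\ref{lem:bkl}, $R_A(\pi)$ is the maximum regret of $\pi$ in this instance. The set $U_\Gamma$ is the union of the scenario sets of these instances over $|A|\le\Gamma$. This gives the first inequality, and it reduces the second to showing $\E\,R(\pi)\le3V_n(D)$ for an arbitrary instance.

Let $T=M(\uxi)+R^*$ and define $\xi$ by $r_j^\xi=\min\{\ur_j,\,T-t_j(\pi^*)\}$. This is a scenario because $C_{\max}(\pi^*,\uxi)\le T$, and it has $M(\xi)\le C_{\max}(\pi^*,\xi)\le T$. From $M(\xi_j)\ge M(\uxi)$ and $L_j(\pi^*)\le R^*$ we get
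\begin{align*}
 r_j^\xi-T\ge\ur_j-M(\xi_j)-R^*\qquad\text{for all }j\in\J.
\end{align*}
Hence $R(\pi,\xi)\ge R(\pi)-R^*$ for all $\pi$ simultaneously. By Corollary~\ref{cor:rho}, $\E\,R(\pi)\le V_n(D)+R^*\le3V_n(D)$. \qed
\end{pf}

Next we remove the choice of $A$ by means of a threshold, in the spirit of~\cite{BS}. Consider the zero-sum game whose rows are the pairs $(\pi,\theta)$ with $\theta$ an integer and $R(\pi,\uxi)\le\theta\le P$. Its columns are the jobs, and the row player pays
\begin{align*}
 c_j(\pi,\theta)=\theta+\Gamma\,(L_j(\pi)-\theta)^+ .
\end{align*}
Let $W$ be the value of this game.

\begin{lemma}\label{lem:game}
If a distribution on rows has expected cost at most $\lambda$ in every column, then the induced randomized schedule $D$ has $V_\Gamma(D)\le\lambda$. Moreover, $W\le\frac{3e}{e-1}V_\Gamma$.
\end{lemma}

\begin{pf}
For $|A|=\Gamma$ and every row $(\pi,\theta)$ we have $R_A(\pi)\le\frac1\Gamma\sum_{j\in A}c_j(\pi,\theta)$. As $R_A$ is monotone in $A$, the first claim follows from Lemma~\ref{lem:three}.

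Let $y$ be an optimal strategy of the column player, and let $A$ consist of $\Gamma$ independent samples from $y$. Fix $\pi$ and put $\varphi(z)=\sum_{j:L_j(\pi)>z}y_j$. The probability that $R_A(\pi)>z$ equals $1$ for $z<R(\pi,\uxi)$, and it is always at least
\begin{align*}
 1-(1-\varphi(z))^\Gamma\ge(1-1/e)\min\{1,\Gamma\varphi(z)\}.
\end{align*}
Let $\theta$ be the smallest integer with $\theta\ge R(\pi,\uxi)$ and $\Gamma\varphi(\theta)\le1$. The values $R(\pi,\uxi)$ and $L_j(\pi)$ are integers not exceeding $P$. So $(\pi,\theta)$ is a row, and integration over $z\ge0$ gives
\begin{align*}
 \E_AR_A(\pi)\ge(1-1/e)\sum_{j\in\J}y_jc_j(\pi,\theta)\ge(1-1/e)W .
\end{align*}
Now average over an optimal randomized schedule and apply Lemma~\ref{lem:three}. \qed
\end{pf}

To solve the game approximately we use the following result of Cheung, Mestre, Shmoys and Verschae~\cite{CMSV}. Suppose that jobs without release dates have nonnegative, non-decreasing, polynomial time computable cost functions $f_j$ of their completion times. Then, for every fixed $\varepsilon>0$, a single machine schedule whose total cost is at most $4+\varepsilon$ times the optimum can be found in polynomial time. We combine this with the ellipsoid method~\cite{GLS} with approximate separation, as in~\cite{CV}.

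\begin{theorem}
Given an instance and $\Gamma$, a randomized schedule $D$ with $V_\Gamma(D)\le19V_\Gamma$ can be computed in polynomial time, as an explicit list of schedules and probabilities.
\end{theorem}

\begin{pf}
If $R^*=0$, we output $\pi^*$. Otherwise fix a small rational $\varepsilon>0$.

We first find, for a given distribution $y$ on the jobs, a row that minimizes $\sum_jy_jc_j$ up to a factor of $4+\varepsilon$. Try $\theta=0$ and all values $\min\{P,\lfloor(1+\varepsilon)^i\rfloor\}$ for $i\ge0$. One of them lies between the optimal threshold and $1+\varepsilon$ times that threshold. Raising $\theta$ keeps a row feasible and does not increase $(L_j(\pi)-\theta)^+$. For fixed $\theta$, note that $t_j(\pi)$ is the completion time of $j$ in the reversed order without release dates. We apply~\cite{CMSV} to
\begin{align*}
 f_j(t)=\Gamma y_j\bigl(\ur_j+t-M(\xi_j)-\theta\bigr)^+,
\end{align*}
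with an added penalty larger than $(4+\varepsilon)\Gamma P$ whenever $\lr_j+t>M(\uxi)+\theta$. A schedule avoids all penalties exactly if $R(\pi,\uxi)\le\theta$. Such a schedule exists and costs at most $\Gamma P$, so the algorithm returns one. The best of the rows found is as required.

We have $R^*/n\le V_\Gamma\le W\le R^*$, by Corollary~\ref{cor:rho}, Lemma~\ref{lem:game} and the row $(\pi^*,R^*)$. For $\lambda=(1+\varepsilon)^iR^*/n$ with $i=0,1,\dots$, run the ellipsoid method on the polytope of all distributions $y$ that satisfy $\sum_jy_jc_j\ge\lambda$ for every row. If the row found for the current $y$ costs less than $\lambda$, use it as a separating inequality. Otherwise abort the run; in this case $\lambda\le(4+\varepsilon)W$.

The run for $i=0$ is aborted, since its polytope is nonempty. No run with $\lambda>(4+\varepsilon)R^*$ is aborted. So after polynomially many runs we reach the first one that is not aborted, and it has $\lambda\le(1+\varepsilon)(4+\varepsilon)W$. This run produces polynomially many rows whose inequalities have no common solution $y$. The game restricted to these rows thus has value less than $\lambda$, and we solve it by linear programming. By Lemma~\ref{lem:game}, the resulting randomized schedule satisfies
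\begin{align*}
 V_\Gamma(D)\le(1+\varepsilon)(4+\varepsilon)\frac{3e}{e-1}V_\Gamma .
\end{align*}
Since $12e/(e-1)<19$, the claim follows for small $\varepsilon$. \qed
\end{pf}

\begin{thebibliography}{99}

\bibitem{BKL} O.~Bachtler, S.O.~Krumke, H.M.~Le, Robust single machine makespan scheduling with release date uncertainty, arXiv:2007.13453, 2020.

\bibitem{BNO} D.~Bertsimas, E.~Nasrabadi, J.B.~Orlin, On the power of randomization in network interdiction, Oper. Res. Lett. 44 (2016).

\bibitem{BS} D.~Bertsimas, M.~Sim, Robust discrete optimization and network flows, Math. Program. 98 (2003).

\bibitem{CV} R.~Carr, S.~Vempala, Randomized metarounding, Random Structures Algorithms 20 (2002).

\bibitem{CMSV} M.~Cheung, J.~Mestre, D.B.~Shmoys, J.~Verschae, A primal-dual approximation algorithm for min-sum single-machine scheduling problems, SIAM J. Discrete Math. 31 (2017).

\bibitem{DKW} E.~Delage, D.~Kuhn, W.~Wiesemann, ``Dice''-sion making under uncertainty: when can a random decision reduce risk?, Management Sci. 65 (2019).

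\bibitem{GJ} M.R.~Garey, D.S.~Johnson, Computers and Intractability, Freeman, 1979.

\bibitem{GHS} N.~Goldberg, D.~Hermelin, D.~Shabtay, Robust permutation flowshops under budgeted uncertainty, arXiv:2602.22110, 2026.

\bibitem{GLS} M.~Gr\"otschel, L.~Lov\'asz, A.~Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

\bibitem{Kasperski} A.~Kasperski, Minimizing maximal regret in the single machine sequencing problem with maximum lateness criterion, Oper. Res. Lett. 33 (2005).

\bibitem{KS} Y.~Kawase, H.~Sumita, Randomized strategies for robust combinatorial optimization, in: Proc. AAAI, 2019.

\bibitem{KY} P.~Kouvelis, G.~Yu, Robust Discrete Optimization and Its Applications, Kluwer, 1997.

\bibitem{LJ} M.~{\L}awrynowicz, J.~J\'ozefczyk, Robust unrelated parallel machine scheduling problem with interval release dates, arXiv:2107.09745, 2021.

\bibitem{MJC} A.~Mastin, P.~Jaillet, S.~Chin, Randomized minmax regret for combinatorial optimization under uncertainty, in: Proc. ISAAC, 2015; arXiv:1401.7043.

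\bibitem{Pinedo} M.L.~Pinedo, Scheduling: Theory, Algorithms, and Systems, 3rd ed., Springer, 2008.

\end{thebibliography}

\end{document}
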